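# Globally Maximizing Spatial α-Fairness in Multi-Tier Multi-Rate Spatial Aloha Networks at a Cost Polylogarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the per-tier transmission probabilities that maximize α-fair utility in a spatial Aloha network with $N$ Poisson bipolar tiers and $L$ signal-to-interference ratio (SIR) thresholds. The problem is non-convex. The Minorize-Maximization with Tier Separation (MMTS) algorithm of Xu et al. reaches the value of a Karush-Kuhn-Tucker (KKT) point, and it is known to be globally optimal only under restrictive conditions. We give a deterministic algorithm, termed Polynomial Load Sweep (PLS), that needs none of them. For every fixed $\alpha\ge0$, it attains a fraction $1-\epsilon$ of the globally optimal α-fair mean throughput in $O(N^2k^8+NLk^3)$ exact real operations. Here $k=\lceil\log_2(B/\epsilon)\rceil$, and $B$ bounds $N$, $L$, and the positive model parameters and their reciprocals. For $\alpha>0$, we also find sharp bounds on the spread of the SIR thresholds and link parameters below which MMTS itself is always globally optimal. Without such bounds, MMTS can end at an arbitrarily small fraction of the optimum.**

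***Index Terms*—Spatial Aloha networks, α-fairness, global optimization, polynomial approximation, minorize-maximization.**

## I. Introduction

In a large random access network, transmitter-receiver (T-R) pairs seldom know where their interferers are. Their access decisions must then depend on network statistics. Pairs with different powers or link lengths should access the channel at different rates, and choosing these rates determines both efficiency and fairness.

Xu, Liang, Boudreau, and Seyedmehdi [1] formulated this choice as α-fair utility maximization in a multi-tier, multi-rate spatial Aloha network. Their main theorem states that their algorithm, MMTS, converges to the objective value of a KKT point [1, Th. 6]. They established global optimality in three situations:

- For $\alpha<1$, a contraction condition involving all network parameters holds [1, Th. 7].
- For $\alpha=1$, the SIR thresholds are nearly equal [1, Th. 9].
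- There is one SIR threshold, and $\alpha$ exceeds a network-dependent bound [1, Th. 10].

In particular, no multi-rate network with $\alpha>1$ is covered.

In this work, we obtain a global guarantee without these conditions, and we determine how far the guarantee for MMTS itself can be extended. Our contributions are the following:

- For each fixed $\alpha\ge0$, PLS solves the problem globally to relative accuracy $\epsilon$. Its number of exact real operations is quadratic in $N$, linear in $L$, and polylogarithmic in $1/\epsilon$ and in the range of the parameters. For $\alpha=1$, it is linear in $N$ up to logarithmic factors (Theorem 7).
- For $\alpha>0$, we give conditions under which the KKT point is unique and MMTS converges to it (Theorem 9). For $\alpha=1$ and path loss exponent $\gamma$, the admissible ratio of the extreme SIR thresholds grows from $(1+N^{-2})^{\gamma/4}$ to $(\sqrt{1/N}+\sqrt{1+1/N})^{\gamma}$. For $\alpha>1$, the admissible ratio exceeds one and does not depend on $N$.
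- We prove that none of the constants in these conditions can be increased (Theorem 10).

Section II reviews earlier work, and Section III states the problem. Section IV reduces it to a search over one variable. Sections V and VI present PLS and the optimality results. Section VII gives numerical examples, and Section VIII concludes.

## II. Related Works

### A. Spatial Aloha Networks

A common transmission probability for a Poisson bipolar network is optimized in [2], and proportionally fair adaptation to local information is studied in [3]. Stability and delay with several user classes are treated in [4]. The closest work is [1], from which we take the model and the throughput formula. We know of no later improvement of its optimality guarantees.

### B. Global Optimization Methods

Monotonic optimization finds global optima of many wireless problems [5], [6], but its general worst-case bounds are exponential in the dimension. The scheme of [7] handles functions of a fixed number of linear forms, at a cost polynomial in $1/\epsilon$. Our objective depends on all $N$ coordinates, and we seek a cost polynomial in $\log(1/\epsilon)$.

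We use several established ideas. These are fixing a low-dimensional source of non-convexity [8], water-filling [9], enumerating active sets through an arrangement [10], and optimizing an analytic function through polynomial approximations [11]. The difficulty here is that the value function is only piecewise analytic, and its pieces are defined implicitly by transcendental equations. We approximate the weights of the problem rather than its value function, so that the pieces can be counted and computed exactly.

Our analysis of MMTS uses the second-order criterion for strict pseudoconcavity [12], a classical variance bound [13], and the standard limit point argument for minorization methods [14]. We include the short proofs.

## III. System Model and Problem Formulation

### A. Multi-Tier Network and Average Throughput

Tier $n$ is a Poisson bipolar process with intensity $\lambda_n$, power $P_n$, and T-R distance $R_n$. Its transmission probability $p_n$ lies in $[p_{n,\min},p_{n,\max}]\subset(0,1]$. The network is interference limited, with Rayleigh fading and path loss exponent $\gamma>2$. The SIR thresholds $0<T_1<\dots<T_L$ support rates $0=\mathsf r_0<\mathsf r_1<\dots<\mathsf r_L$. Define

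$$a_l=\mathsf r_l-\mathsf r_{l-1},\qquad C_l=\pi T_l^{2/\gamma}\,\Gamma(1-\tfrac2\gamma)\Gamma(1+\tfrac2\gamma),$$

$$c_n=R_n^2P_n^{-2/\gamma},\qquad b_{nl}=a_lP_n^{-2/\gamma},\qquad m_{nl}=c_nC_l .$$

We use the variables $x_n=P_n^{2/\gamma}\lambda_np_n$, which range over a box $\mathcal X=\prod_n[\underline x_n,\overline x_n]$. We call $s(\mathbf x)=\sum_nx_n$ the *load*. It ranges from $s_0=\sum_n\underline x_n$ to $s_{\max}=\sum_n\overline x_n$. By [1, eq. (9)], the throughput of tier $n$ per unit area is

$$y_n(\mathbf x)=x_nG_n(s(\mathbf x)),\qquad G_n(s)=\sum_{l=1}^Lb_{nl}e^{-m_{nl}s}. \tag{1}$$

### B. Problem Statement

Let $\phi(z)=z^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and $\phi(z)=\log z$ for $\alpha=1$. The problem of [1] is

$$\mathcal P:\qquad\max_{\mathbf x\in\mathcal X}\ U(\mathbf x)=\sum_{n=1}^N\phi(y_n(\mathbf x)). \tag{2}$$

We measure accuracy by the *α-fair mean throughput* $M=\phi^{-1}(U/N)$. It is strictly increasing in $U$, and it is increasing and homogeneous of degree one in $(y_n)$. The optimal values are $U^*$ and $M^*$.

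Choose $B\ge\max\{2,N,L\}$ such that all of $\underline x_n,\overline x_n,b_{nl},m_{nl}$ lie in $[1/B,B]$. For $\epsilon\in(0,1/2)$, let

$$k=\lceil\log_2(B/\epsilon)\rceil,\qquad \delta=\begin{cases}\min\{1,|1-\alpha|\}\,\epsilon/6,&\alpha\ne1,\\ \epsilon/6,&\alpha=1.\end{cases}$$

An *operation* is an exact arithmetic operation, comparison, exponential, or logarithm on real numbers. Constants in $O(\cdot)$ depend only on $\alpha$. We write $[z]_a^b=\min\{\max\{z,a\},b\}$.

## IV. Reduction to the Load Variable

In this section, we solve the problem at a fixed load, restrict the load to a grid, and approximate the dependence on the load by polynomials.

### A. Optimal Allocation at a Fixed Load

At a fixed load $s\in[s_0,s_{\max}]$, problem $\mathcal P$ has the form

$$\max\Big\{\sum_nw_n\phi(x_n):\ \mathbf x\in\mathcal X,\ s(\mathbf x)=s\Big\} \tag{3}$$

with weights $w_n>0$. For $\alpha>0$, put $g_n=w_n^{1/\alpha}$. For $\alpha=0$, let $\prec$ order the tiers by decreasing weight, with ties broken by index. For each tier $j$ and each $z\in\{\underline x_j,\overline x_j\}$, define

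$$Q_{j,z}=\begin{cases}\sum_n[zg_n]_{\underline x_ng_j}^{\overline x_ng_j}-sg_j,&\alpha>0,\\[3pt] \sum_{n\prec j}\overline x_n+z+\sum_{n\succ j}\underline x_n-s,&\alpha=0.\end{cases} \tag{4}$$

Label tier $j$ *low* if $Q_{j,\underline x_j}\ge0$. Otherwise, label it *high* if $Q_{j,\overline x_j}\le0$, and *free* if not. Let $\mathcal F$ be the set of free tiers.

*Lemma 1:* A maximizer of (3) is obtained as follows. Low tiers take $\underline x_n$, and high tiers take $\overline x_n$. Let $D=s-\sum_{n\notin\mathcal F}x_n$. For $\alpha>0$, each free tier takes $Dg_n/S$, where $S=\sum_{j\in\mathcal F}g_j$. For $\alpha=0$, at most one tier is free, and it takes $D$. Moreover, $D>0$ if $\mathcal F\neq\emptyset$, and $D=0$ otherwise.

*Proof:* Let $\alpha>0$ and $\Psi(t)=\sum_n[tg_n]_{\underline x_n}^{\overline x_n}$. This function is continuous and nondecreasing. It equals $s_0$ for small $t>0$ and $s_{\max}$ for large $t$. If $\Psi(t)=s$, then $x_n=[tg_n]_{\underline x_n}^{\overline x_n}$ solves (3), because each coordinate maximizes $w_n\phi(x_n)-t^{-\alpha}x_n$. The solution is unique by strict concavity.

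Now $Q_{j,z}=g_j(\Psi(z/g_j)-s)$. For a low tier, some root satisfies $tg_j\le\underline x_j$. For a high tier, some root satisfies $tg_j\ge\overline x_j$. For a free tier, every root satisfies $\underline x_j<tg_j<\overline x_j$. Summing over the free tiers gives $D=tS$.

For $\alpha=0$, it is optimal to fill the tiers in the order $\prec$. This gives $x_j=[s-\sum_{n\prec j}\overline x_n-\sum_{n\succ j}\underline x_n]_{\underline x_j}^{\overline x_j}$, which agrees with the labels. ∎

### B. Range Reduction and Load Grid

The functions $G_n$ may vary by factors exponential in $B$. We replace them by functions $H_n$ that vary by at most $e^K$ on an interval $[s_0,s_1]$.

- For $0\le\alpha<1$, let $\theta=B^{-2}\delta^{1/(1-\alpha)}$, $H_n(s)=G_n(s)+\theta G_n(s_0)$, $s_1=s_{\max}$, and $K=\log(2/\theta)$.
- For $\alpha=1$, let $H_n(s)=e^{m_{n1}s}G_n(s)$, $s_1=s_{\max}$, and $K=3\log B$.
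- For $\alpha>1$, let $m^*=\max_nm_{n1}$, $\Lambda=(5+\frac1{\alpha-1})\log B$, $H_n=G_n$, $s_1=\min\{s_{\max},s_0+\Lambda/m^*\}$, and $K=\Lambda+3\log B$.

In every case $1\le K=O(k)$, and $H_n$ is a positive combination of at most $L+1$ functions $e^{-ms}$ with $m\ge0$. For $\alpha\ne1$, define $\tilde U(\mathbf x)=\sum_nH_n(s(\mathbf x))^{1-\alpha}\phi(x_n)$.

The *grid* is $\mathcal S=\{s_0+ih:0\le i\le J\}$, where $h=\delta/B$ and $J=\lfloor(s_1-s_0)/h\rfloor\le B^3/\delta$. It has $2^{O(k)}$ points and is never listed.

*Lemma 2:* The following hold.

(a) $H_n(s_0)\le e^KH_n(s_1)$ for all $n$.

(b) Some $\mathbf x\in\mathcal X$ with $s(\mathbf x)\in\mathcal S$ has $M(\mathbf x)\ge(1-\delta)M^*$.

(c) If $\alpha<1$, then $U\le\tilde U\le U+\delta U^*$ on $\mathcal X$. If $\alpha>1$, then $\tilde U=U$.

*Proof:* See Appendix A. ∎

### C. Polynomial Weights

A *block* is a set of consecutive grid points, and its *hull* is the smallest interval containing it. We divide $\mathcal S$ into blocks called *cells*. Starting from index $0$, the cell that begins at index $i$ ends at index $\min\{J,i+\lfloor i/(8K)\rfloor\}$. Successive positive starting indices grow by a factor of at least $1+1/(8K)$. Hence there are $O(k^2)$ cells.

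*Lemma 3:* For each cell, $O(NLk+Nk^2)$ operations suffice to compute polynomials of degree $O(k)$ with the following properties on the hull of the cell.

(a) If $\alpha\ne1$, then $W_n>0$ is within a factor $e^{\pm\delta}$ of $H_n^{1-\alpha}$.

(b) If $\alpha\notin\{0,1\}$, then $g_n>0$, and $g_n^\alpha$ is within a factor $e^{\pm\delta}$ of $H_n^{1-\alpha}$.

(c) If $\alpha=1$, then $|W_n-\log G_n|\le\delta$. In this case we set $g_n=1$.

*Proof:* See Appendix B. ∎

## V. Polynomial Load Sweep

In this section, we search a whole cell without visiting its points one by one.

### A. Sign Partitions

*Lemma 4:* Given a block and a polynomial $q$ of degree $O(k)$, $O(k^4)$ operations suffice to split the block into $O(k)$ blocks such that $q$ has constant sign (positive, negative, or zero) on each hull.

*Proof:* Assume $q\not\equiv0$. By Sturm's theorem [15], the distinct zeros of $q$ in an interval can be counted in $O(k^2)$ operations. Start at the first unassigned point. If $q$ vanishes there, make it a block. Otherwise, use binary search to find the longest block starting there whose hull has no zero. This takes $O(k)$ counts.

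Each block but the last either is a zero, or is followed by a zero at or before the next grid point. There are therefore at most $2\deg q+1$ blocks. ∎

### B. Runs of Constant Labels

Fix a cell. At each of its points $s$, apply Lemma 1 with weights $w_n=g_n(s)^\alpha$ if $\alpha>0$, and $w_n=W_n(s)$ if $\alpha=0$. Denote the result by $\mathbf x(s)$. It is exactly feasible and has load $s$.

A *run* is a block on which all labels are constant. On a run, $D$ and $S$ are polynomials in $s$, and so is

$$A=\begin{cases}\sum_{n\notin\mathcal F}W_n\phi(x_n),&\alpha\ne1,\\ \sum_nW_n+\sum_{n\notin\mathcal F}\log x_n,&\alpha=1.\end{cases}$$

*Lemma 5:* A cell can be split into $O(N^2k^2)$ runs in $O(N^2k^5)$ operations. This includes computing $A$, $D$, and (for $\alpha>0$) $S$ for every run. For $\alpha=1$, there are $O(N)$ runs, and $O(Nk)$ operations suffice.

*Proof:* See Appendix C. ∎

### C. Optimization Within a Run

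We assign to each load the *score*

$$\hat U(s)=\begin{cases}A,&\mathcal F=\emptyset,\\ A+W_jD,&\alpha=0,\ \mathcal F=\{j\},\\ A+|\mathcal F|\log(D/|\mathcal F|),&\alpha=1,\ \mathcal F\ne\emptyset,\\ A+S^\alpha\phi(D),&\text{otherwise}.\end{cases} \tag{5}$$

In the last case, Lemma 1 gives $S^\alpha\phi(D)=\sum_{n\in\mathcal F}g_n^\alpha\phi(x_n(s))$. Thus the score is the utility of $\mathbf x(s)$, evaluated with the approximations of Lemma 3.

*Lemma 6:* A point that maximizes $\hat U$ over a given run can be found in $O(k^4)$ operations.

*Proof:* See Appendix D. ∎

### D. PLS Algorithm Description

**Algorithm 1** PLS for Solving $\mathcal P$

**Input:** The network parameters, $\alpha$, and $\epsilon$.

1. Compute $\{H_n\}$, $s_1$, $K$, and the endpoints of the cells.
2. For each cell, compute the polynomials of Lemma 3 and the runs of Lemma 5.
3. For each run, maximize the score by Lemma 6.
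4. Let $\hat s$ have the largest score found, and set $\hat{\mathbf x}=\mathbf x(\hat s)$.

**Output:** $p_n=\hat x_n/(P_n^{2/\gamma}\lambda_n)$ for $1\le n\le N$.

## VI. Optimality of PLS and MMTS

### A. Global Optimality and Complexity of PLS

*Theorem 7:* Fix $\alpha\ge0$. For every network of Section III and every $\epsilon\in(0,1/2)$, PLS returns a feasible $\hat{\mathbf x}$ with

$$M(\hat{\mathbf x})\ge(1-\epsilon)M^*.$$

It uses $O(N^2k^8+NLk^3)$ operations. For $\alpha=1$, it uses $O(Nk^6+NLk^3)$ operations.

*Proof:* See Appendix E. ∎

*Remark:* An iteration of MMTS costs $O(NL)$ for $\alpha\le1$ and $O(N^2L)$ for $\alpha>1$ [1, Sec. V-D]. For $\alpha\ge1$, the cost of PLS is therefore within a factor $k^{O(1)}$ of the bound for one iteration. We have not optimized the powers of $k$, and we do not analyze rounding errors.

*Remark:* The proof does not use the product form of $b_{nl}$ and $m_{nl}$, so it also covers tier-specific rate tables. Zero lower bounds can be handled by replacing them with $\epsilon/B^2$. Raising an optimal solution to these bounds adds at most $\epsilon/B$ to the load, so each $G_n$ retains a fraction $e^{-\epsilon}$ of its value. The guarantee becomes $1-2\epsilon$, with the same complexity.

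### B. Sharp Conditions for the Optimality of MMTS

MMTS sets $\mathbf x^t=\arg\max_{\mathbf x\in\mathcal X}\Phi(\mathbf x;\mathbf x^{t-1})$. The explicit surrogates $\Phi(\mathbf x;\mathbf x')$ of [1, Sec. V and App. E] are jointly continuous and strictly concave in $\mathbf x$. They are at most $U(\mathbf x)$, and they match $U$ in value and gradient at $\mathbf x=\mathbf x'$. Two facts follow.

**(F1)** *The utility is nondecreasing, and every limit point is a KKT point.* Monotonicity is immediate. If $\mathbf x^{t_i}\to\mathbf x^\infty$, then $\Phi(\mathbf x;\mathbf x^{t_i})\le U(\mathbf x^{t_i+1})\le U(\mathbf x^\infty)$ for all $\mathbf x\in\mathcal X$. Hence $\mathbf x^\infty$ maximizes $\Phi(\cdot\,;\mathbf x^\infty)$, whose gradient there is $\nabla U(\mathbf x^\infty)$.

**(F2)** *The iterates stay in the connected component of $\{\mathbf x\in\mathcal X:U(\mathbf x)\ge U(\mathbf x^0)\}$ that contains $\mathbf x^0$.* By concavity, $U\ge\Phi(\cdot\,;\mathbf x^{t-1})\ge U(\mathbf x^{t-1})$ on the segment from $\mathbf x^{t-1}$ to $\mathbf x^t$.

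Theorem 7 and (F1) give the following strengthening of [1, Th. 6].

*Corollary 8:* If MMTS starts from the output of PLS, every limit point is a KKT point with $M\ge(1-\epsilon)M^*$.

We next consider arbitrary initial points. Define

$$\kappa=\Big(\frac{T_L}{T_1}\Big)^{2/\gamma},\qquad\rho=\frac{\max_nc_n}{\min_nc_n},\qquad\beta(z)=\frac{(z-1)^2}{4z}.$$

*Theorem 9:* Suppose one of the following holds:

1. $\alpha>1$ and $\beta(\kappa)<1-1/\alpha$.
2. $\alpha=1$ and $\beta(\kappa)<1/N$.
3. $0<\alpha<1$ and $\beta(\kappa\rho)<\min\{1,\alpha/(1-\alpha)\}$.
4. $0<\alpha<1$, $L=1$, and $\beta(\rho)<\alpha/(1-\alpha)$.

Then $\mathcal P$ has exactly one KKT point. It is the global optimizer, and the MMTS iterates converge to it from every feasible initial point.

*Proof:* See Appendix F. ∎

*Theorem 10:* In any case of Theorem 9, fix $\alpha$ and a value, at least one, of the argument of $\beta$ for which the inequality is strictly reversed. Fix also any $N\ge2$ in case 1, or any $N\ge1$ in case 2. Then some network with these values has a nonempty, relatively open set of initial points from which the utility of MMTS converges to a value below $U^*$.

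*Proof:* See Appendix G. ∎

*Remark:* The inequality $\beta(\kappa)<c$ is equivalent to $T_L/T_1<(\sqrt c+\sqrt{1+c})^\gamma$. Cases 1 and 2 therefore contain [1, Th. 9] and the part $\alpha\ge1$ of [1, Th. 10]. Case 4 reads $\alpha>(\frac{\rho-1}{\rho+1})^2$. For $\alpha<1$, the conditions of [1] involve the probability bounds, and we do not claim that ours contain them.

## VII. Numerical Examples

The values in this section come from closed-form expressions.

### A. Admissible Spread of SIR Thresholds

Table I compares the guarantees for MMTS. The default thresholds in the simulations of [1] have $T_L/T_1\approx475$. This lies outside every entry, but Theorem 7 still applies.

TABLE I: Bound on $T_L/T_1$ that ensures global optimality ($\gamma=4$)

| Setting | Result of [1] | Theorem 9 (sharp) |
|---|---|---|
| $\alpha=1$, $N=10$ | 1.01 | 3.47 |
| $\alpha=1$, $N=25$ | 1.0016 | 2.21 |
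| $\alpha=1.5$, $N\ge2$ | $L=1$ only | 9 |
| $\alpha=2$, $N\ge2$ | $L=1$ only | 13.93 |

### B. Loss at a Local Optimum

Take any $\alpha\ge0$, $N=1$, $L=2$, $\kappa\ge10$, and

$$M(x)=x\,(e^{-x}+100e^{-\kappa x}),\qquad\mathcal X=[1/(2\kappa),1].$$

We have $M>27/\kappa$ on $[1/(2\kappa),2/\kappa]$, while $M(5/\kappa)<9/\kappa$. By (F2), MMTS started in this interval never passes $5/\kappa$. Its value thus remains below $(5+100/e)/\kappa<42/\kappa$. Since $M(1)>1/e$, it attains less than $115/\kappa$ of the optimum. This fraction tends to zero as $\kappa$ grows.

## VIII. Conclusion

For every fixed $\alpha\ge0$, spatial α-fair utility in multi-tier, multi-rate Aloha networks can be maximized globally, to relative accuracy $\epsilon$, with a number of real operations polynomial in $N$, $L$, and $\log(B/\epsilon)$. For $\alpha>0$, we have also found sharp spread conditions under which MMTS alone suffices. Whether near-linear dependence on $N$ is possible for $\alpha\ne1$ remains open.

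## Appendix A: Proof of Lemma 2

*Case $\alpha<1$.* We have $H_n(s_0)/H_n(s_1)\le(1+\theta)/\theta\le e^K$. Since $x_n/\underline x_n\le B^2$,

$$y_n(\mathbf x)\le x_nH_n(s(\mathbf x))\le y_n(\mathbf x)+\delta^{1/(1-\alpha)}y_n(\underline{\mathbf x}).$$

Subadditivity of $z^{1-\alpha}$ gives $U\le\tilde U\le U+\delta U(\underline{\mathbf x})\le U+\delta U^*$.

*Case $\alpha=1$.* Part (a) follows from $1/B\le b_{n1}\le H_n\le\sum_lb_{nl}\le B^2$.

*Case $\alpha>1$.* Part (c) holds by definition. For (a), note that $H_n(s_0)/H_n(s_1)\le B^3e^{m_{n1}(s_1-s_0)}\le e^K$. Now let $m_{j1}=m^*$. Then

$$M(\underline{\mathbf x})\ge\min_ny_n(\underline{\mathbf x})\ge B^{-2}e^{-m^*s_0},$$

$$M(\mathbf x)\le N^{\frac1{\alpha-1}}y_j(\mathbf x)\le B^{3+\frac1{\alpha-1}}e^{-m^*s(\mathbf x)}.$$

Hence every optimizer satisfies $m^*(s(\mathbf x)-s_0)\le\Lambda$.

In all three cases, an optimizer $\mathbf x^*$ therefore has load $s^*\le s_1$. Choose a grid point $s\in(s^*-h,s^*]$, and let $\mathbf x$ be the point with load $s$ on the segment from $\underline{\mathbf x}$ to $\mathbf x^*$. Then $x_n\ge x_n^*-h\ge(1-\delta)x_n^*$ and $G_n(s)\ge G_n(s^*)$. Monotonicity and homogeneity of $M$ give (b).

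## Appendix B: Proof of Lemma 3

For the cell $\{s_0\}$, use constant polynomials. Otherwise, let $a>s_0$ be the first point of the cell, and put $r=(a-s_0)/(4K)$. The cell lies in $[a,a+r/2]$. Write $H=H_n$.

For complex $|\zeta|\le r$ and $m\ge0$, we have $|e^{-m\zeta}-1|\le e^{mr}-1$. The coefficients of $H$ are positive, so

$$\Big|\frac{H(a+\zeta)}{H(a)}-1\Big|\le\frac{H(a-r)}{H(a)}-1.$$

The function $H$ is log-convex and nonincreasing, and $a-r=\frac1{4K}s_0+(1-\frac1{4K})a$. Lemma 2(a) gives

$$\frac{H(a-r)}{H(a)}\le\Big(\frac{H(s_0)}{H(a)}\Big)^{1/(4K)}\le e^{1/4}<\frac43.$$

Thus $\log(H(a+\zeta)/H(a))$ is analytic on $|\zeta|\le r$, with modulus at most $\log(3/2)<1/2$. For real $\omega$, the modulus of $(H(a+\zeta)/H(a))^\omega$ then lies in $[e^{-|\omega|/2},e^{|\omega|/2}]$.

By Cauchy's estimates, on $|\zeta|\le r/2$ the degree-$d$ Taylor polynomial of $H^\omega$ has relative error at most $e^{|\omega|}2^{-d}$. That of $\log H$ has absolute error at most $2^{-d}$.

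Take $\omega=1-\alpha$ for $W_n$, and $\omega=(1-\alpha)/\alpha$ for $g_n$. For $\alpha=1$, use $\log G_n=\log H_n-m_{n1}s$. Some $d=O(k)$ makes all errors at most $\delta/(2\max\{1,\alpha\})$, which implies (a)–(c).

The first $d+1$ Taylor coefficients of $H$ cost $O(Ld)$ operations. Those of $H^\omega$ and $\log H$ follow in $O(d^2)$ operations by comparing coefficients in $H\,(H^\omega)'=\omega H'H^\omega$ and $H\,(\log H)'=H'$.

## Appendix C: Proof of Lemma 5

Fix one of the $2N$ pairs $(j,z)$. For $\alpha>0$, the $n$th summand in (4) is one of three polynomials. The choice is determined by the signs of $zg_n-\underline x_ng_j$ and $zg_n-\overline x_ng_j$. For $\alpha=0$, the contribution of tier $n$ is one of two constants, determined by the sign of $W_n-W_j$.

Apply Lemma 4 to these $O(N)$ polynomials, and sort the $O(Nk)$ resulting boundaries. Between consecutive boundaries, $Q_{j,z}$ is a single polynomial of degree $O(k)$. We obtain all these polynomials by scanning the boundaries in order, changing one summand at a time at cost $O(k)$.

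Apply Lemma 4 to each of them on its block. The sign of $Q_{j,z}$ is now known on $O(Nk^2)$ blocks that cover the cell. The cost is $O(Nk^5)$, including sorting, since $\log N=O(k)$.

Over all pairs $(j,z)$, there are $O(N^2k^2)$ boundaries. Sort and scan them. At each boundary, update the label of the tier concerned and its contribution to $A$, $S$, and $D$, at cost $O(k)$. Coincident boundaries are processed together. The total is $O(N^2k^5)$.

For $\alpha=1$, we have $Q_{j,z}=\Psi(z)-s$, where $\Psi(z)=\sum_n[z]_{\underline x_n}^{\overline x_n}$ does not depend on $s$. Sorting and prefix sums give the $2N$ values $\Psi(z)$ in $O(Nk)$ operations. Each label changes at most twice, and each change is located by binary search in $O(k)$ operations.

## Appendix D: Proof of Lemma 6

If $\mathcal F=\emptyset$, then $D=0$, so the run is a single point. Otherwise, $D$ is affine and positive at both ends of the run, and hence on its hull. It suffices to split the run into $O(k)$ blocks on whose hulls $\hat U$ is monotone, and then compare their endpoints.

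For $\alpha\in\{0,1\}$, $D\hat U'$ is a polynomial, and Lemma 4 gives the splitting. For other $\alpha$, we have $S>0$ on the hull and

$$\hat U'=A_1+ZA_2,\qquad Z=S^{\alpha-1}D^{-\alpha}>0,\qquad Z'/Z=A_3/A_4,$$

where

$$A_1=A',\quad A_2=S+\tfrac{\alpha}{1-\alpha}S'D,\quad A_3=(\alpha-1)S'D-\alpha S,\quad A_4=SD>0.$$

If $A_2\equiv0$, apply Lemma 4 to $A_1$. Otherwise, wherever $A_2\ne0$,

$$\Big(\frac{\hat U'}{ZA_2}\Big)'=\frac{A_5}{ZA_2^2A_4},\qquad A_5=(A_1'A_2-A_1A_2')A_4-A_1A_2A_3.$$

Both $A_2$ and $A_5$ are polynomials of degree $O(k)$. The common refinement of their sign partitions has $O(k)$ blocks. On the hull of any such block with more than one point, $A_2$ has a constant nonzero sign and $\hat U'/(ZA_2)$ is monotone.

One binary search therefore splits that block into at most two blocks, on whose hulls $\hat U'$ is nonnegative or nonpositive. The searches cost $O(k^3)$ in total, and the sign partitions cost $O(k^4)$.

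## Appendix E: Proof of Theorem 7

By Lemmas 5 and 6, $\hat s$ maximizes the score over the entire grid.

Let $\alpha\ne1$. All terms of $\tilde U$ have the same sign. Changing each weight by a factor within $e^{\pm\delta}$ thus changes the sum by such a factor. Let $\tilde V(s)$ be the maximum of $\tilde U$ at load $s$, and let $\tilde V^*=\max_{s\in\mathcal S}\tilde V(s)$. Lemmas 1 and 3 show that:

- $\tilde U(\mathbf x(s))$ is within a factor $e^{\pm2\delta}$ of $\tilde V(s)$;
- $\hat U(s)$ is within a factor $e^{\pm\delta}$ of $\tilde U(\mathbf x(s))$.

Comparing $\hat s$ with a maximizer of $\tilde V$, we find that $\tilde U(\hat{\mathbf x})$ is within a factor $e^{\pm4\delta}$ of $\tilde V^*$.

*Case $\alpha<1$.* Lemma 2 gives $\tilde V^*\ge(1-\delta)U^*$ and

$$U(\hat{\mathbf x})\ge\big(e^{-4\delta}(1-\delta)-\delta\big)U^*\ge(1-6\delta)U^*.$$

By Bernoulli's inequality, $M(\hat{\mathbf x})/M^*\ge1-6\delta/(1-\alpha)=1-\epsilon$.

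*Case $\alpha>1$.* Here $\tilde U=U$, and Lemma 2(b) gives $M(\hat{\mathbf x})/M^*\ge e^{-4\delta/(\alpha-1)}(1-\delta)\ge1-\epsilon$.

*Case $\alpha=1$.* The allocation $\mathbf x(s)$ is exactly optimal at load $s$, and $|\hat U(s)-U(\mathbf x(s))|\le N\delta$. Hence $M(\hat{\mathbf x})/M^*\ge e^{-2\delta}(1-\delta)\ge1-\epsilon$.

Finally, there are $O(k^2)$ cells. By Lemmas 3, 5, and 6, each costs $O(NLk+N^2k^6)$ operations, or $O(NLk+Nk^4)$ when $\alpha=1$. Computing the cell endpoints and recovering $\hat{\mathbf x}$ fit within these bounds.

## Appendix F: Proof of Theorem 9

*A variance bound.* If a random variable $Y$ lies in $[t,zt]$ with $t>0$, then $\mathbb E[(zt-Y)(Y-t)]\ge0$. Hence

$$\mathbb EY^2\le(z+1)t\,\mathbb EY-zt^2\le\frac{(z+1)^2}{4z}(\mathbb EY)^2,$$

that is,

$$\operatorname{Var}Y\le\beta(z)(\mathbb EY)^2. \tag{6}$$

Equality holds when $Y$ takes the values $t$ and $zt$ with probabilities $z/(z+1)$ and $1/(z+1)$.

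*Curvature.* Let $f=\log M$, which has the same KKT points as $U$. At a point $\mathbf x$ with positive coordinates and load $s$, define the probabilities

$$q_{nl}=\frac{b_{nl}e^{-m_{nl}s}}{G_n(s)},\qquad\pi_n=\frac{y_n^{1-\alpha}}{\sum_jy_j^{1-\alpha}}.$$

Let $\mu_n$ and $\nu_n$ be the mean and variance of $m_{nl}$ under $(q_{nl})_l$. Then $(\log G_n)'=-\mu_n$ and $(\log G_n)''=\nu_n$. From now on, $\mathbb E$ and $\operatorname{Var}$ refer to $(\pi_n)$, and $\bar\mu=\mathbb E\mu$.

For a direction $\mathbf u\ne0$, put $v_n=u_n/x_n$, $\sigma=\sum_nu_n$, and $\xi_n=v_n-\sigma\mu_n$. The first two derivatives of $\log y_n$ along $\mathbf u$ are $\xi_n$ and $\sigma^2\nu_n-v_n^2$. Therefore

$$f'=\mathbb E\xi,\qquad f''=\mathbb E[\sigma^2\nu-v^2]+(1-\alpha)\operatorname{Var}\xi.$$

When $f'=0$, substituting $v=\xi+\sigma\mu$ and completing the square gives

$$f''=\sigma^2\Delta-\alpha\,\mathbb E\Big[\Big(\xi+\frac{\sigma(\mu-\bar\mu)}{\alpha}\Big)^2\Big], \tag{7}$$

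where

$$\Delta=\mathbb E\nu+\Big(\frac1\alpha-1\Big)\operatorname{Var}\mu-\bar\mu^2.$$

*Each condition implies $\Delta<0$.* By (6), $\nu_n\le\beta(\kappa)\mu_n^2$.

1. For $\alpha>1$, this gives $\Delta\le(\beta(\kappa)-1+1/\alpha)\operatorname{Var}\mu-(1-\beta(\kappa))\bar\mu^2<0$.
2. For $\alpha=1$, $\pi$ is uniform, so $\mathbb E\mu^2\le N\bar\mu^2$. Hence $\Delta\le(N\beta(\kappa)-1)\bar\mu^2<0$.
3. Under the joint law $\pi_nq_{nl}$, the variable $m_{nl}$ has mean $\bar\mu$ and variance $\mathbb E\nu+\operatorname{Var}\mu$. Its extreme values have ratio $\kappa\rho$. By (6), $\Delta\le(\max\{1,1/\alpha-1\}\beta(\kappa\rho)-1)\bar\mu^2<0$.
4. For $L=1$, we have $\nu_n=0$ and $\operatorname{Var}\mu\le\beta(\rho)\bar\mu^2$, so $\Delta<0$.

*Uniqueness.* By (7), $f'=0$ implies $f''<0$ when $\sigma\ne0$. The same holds when $\sigma=0$, because then $f''=-\alpha\mathbb Ev^2$.

Let $\mathbf x$ be a KKT point, let $\mathbf x'\ne\mathbf x$ be feasible, and put $\psi(\tau)=f(\mathbf x+\tau(\mathbf x'-\mathbf x))$. We have $\psi'(0)\le0$, and $\psi''<0$ at every zero of $\psi'$. Thus $\psi'<0$ immediately to the right of $0$. At a first later zero we would have $\psi''\ge0$, which is impossible.

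Hence $f(\mathbf x')<f(\mathbf x)$, so every KKT point is the unique global optimizer. Compactness and (F1) give convergence of the iterates.

## Appendix G: Proof of Theorem 10

*From positive curvature to a trap.* Suppose that a point $\mathbf x^\circ$ satisfies

$$x_n^\circ=\pi_n\ \text{ for all }n,\qquad\bar\mu=1,\qquad\Delta>0. \tag{8}$$

Its load is one, and $\partial_nf=\pi_n/x_n^\circ-\bar\mu=0$. The direction $u_n=x_n^\circ(\mu_n-(\mu_n-1)/\alpha)$ has $\sigma=1$, and it makes the square in (7) vanish. Thus $f''=\Delta>0$ in this direction. The Hessian is negative definite on the hyperplane $\sigma=0$, so it is nonsingular.

Choose a nearby positive point $\mathbf x'$ with $f(\mathbf x')>f(\mathbf x^\circ)$ and $x_n'\ne x_n^\circ$ for all $n$. By the inverse function theorem, $\nabla f$ takes every sufficiently small value near $\mathbf x^\circ$. We can therefore choose $\mathbf x''$ close to $\mathbf x^\circ$ such that

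$$f(\mathbf x'')<f(\mathbf x'),\qquad(x_n'-x_n'')\,\partial_nf(\mathbf x'')<0\ \text{ for all }n.$$

Let $\mathcal X$ be the box with opposite corners $\mathbf x'$ and $\mathbf x''$. It is realized by large enough intensities and suitable probability bounds, neither of which affects $G_n$. On this box, $\mathbf x''$ is a strict local maximizer.

Take a small closed ball around $\mathbf x''$ in whose feasible part $\mathbf x''$ is the unique maximizer. Every initial point close enough to $\mathbf x''$ has larger utility than all feasible points on the boundary sphere. By (F2), the iterates remain in the ball. Their utility is thus at most $U(\mathbf x'')<U^*$.

*Realizing (8).* We work at load one. For $\alpha\ne1$, any positive probability vector $\pi$ can be realized with $\mathbf x^\circ=\pi$. Indeed, changing $P_n$ rescales $G_n$ by any positive factor, while $R_n$ can be adjusted to keep $c_n$ fixed. For $\alpha=1$, take $x_n^\circ=1/N$.

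With $L=2$ and $C_2=\kappa C_1$, we can also prescribe all $\mu_n>0$ while ensuring $\nu_1=\beta(\kappa)\mu_1^2$. Choose $c_1$ so that $m_{11}=\mu_1(\kappa+1)/(2\kappa)$. Choose $a_1,a_2>0$ so that $(q_{11},q_{12})=(\kappa,1)/(\kappa+1)$, which is the equality case of (6). For $n\ge2$, $\mu_n$ is continuous in $c_n$ and lies between $c_nC_1$ and $c_nC_2$. It can therefore take any positive value.

*Case 1.* For small $t>0$, take $\pi_1=t$ and $\mu_1=1/(2t)$. For $n\ge2$, take $\pi_n=(1-t)/(N-1)$ and $\mu_n=1/(2(1-t))$. Then $\bar\mu=1$ and

$$\Delta\ge\frac{\beta(\kappa)-1+1/\alpha}{4t}-\frac1{4(1-t)}-1.$$

This is positive for small $t$.

*Case 2.* Take $\mu_n=t$ for $n\ge2$, and $\mu_1=N-(N-1)t$. Then $\bar\mu=1$ and $\Delta\ge\beta(\kappa)\mu_1^2/N-1$. As $t\to0$, this bound tends to $N\beta(\kappa)-1>0$.

*Case 4.* Take $N=2$, $L=1$, $\pi=(\rho,1)/(\rho+1)$, $\mu_1=(\rho+1)/(2\rho)$, and $\mu_2=\rho\mu_1$. Then $\bar\mu=1$ and $\Delta=(1/\alpha-1)\beta(\rho)-1>0$.

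*Case 3.* Let $z$ be the prescribed value of $\kappa\rho$. If $\beta(z)>1$, take $N=1$, $L=2$, $\kappa=z$, and $\mu_1=1$, which gives $\Delta=\beta(z)-1>0$. Otherwise $\beta(z)>\alpha/(1-\alpha)$, and the network of case 4 with $\rho=z$ applies.

## References

[1] Y. Xu, B. Liang, G. Boudreau, and S. H. Seyedmehdi, "Maximizing spatial α-fairness in multi-tier multi-rate spatial Aloha networks," *IEEE Trans. on Communications*, 2019.

[2] F. Baccelli, B. Błaszczyszyn, and P. Mühlethaler, "Stochastic analysis of spatial and opportunistic Aloha," *IEEE Journal on Selected Areas in Communications*, vol. 27, no. 7, 2009.

[3] F. Baccelli, B. Błaszczyszyn, and C. Singh, "Analysis of a proportionally fair and locally adaptive spatial Aloha in Poisson networks," in *Proc. IEEE INFOCOM*, 2014.

[4] P. S. Dester, P. Cardieri, and J. M. C. Brito, "On the stability of a N-class Aloha network," arXiv:1711.07116, 2017.

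[5] Y. J. Zhang, L. Qian, and J. Huang, "Monotonic optimization in communication and networking systems," *Foundations and Trends in Networking*, vol. 7, no. 1, 2012.

[6] B. Matthiesen, C. Hellings, E. A. Jorswieck, and W. Utschick, "Mixed monotonic programming for fast global optimization," *IEEE Trans. on Signal Processing*, vol. 68, 2020.

[7] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, 2013.

[8] H. Konno, P. T. Thach, and H. Tuy, *Optimization on Low Rank Nonconvex Structures*. Kluwer, 1997.

[9] M. Patriksson, "A survey on the continuous nonlinear resource allocation problem," *European Journal of Operational Research*, vol. 185, 2008.

[10] K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner, "A polynomial case of unconstrained zero-one quadratic optimization," *Mathematical Programming*, vol. 91, 2001.

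[11] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[12] W. E. Diewert, M. Avriel, and I. Zang, "Nine kinds of quasiconcavity and concavity," *Journal of Economic Theory*, vol. 25, 1981.

[13] R. Bhatia and C. Davis, "A better bound on the variance," *American Mathematical Monthly*, vol. 107, 2000.

[14] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM Journal on Optimization*, vol. 23, 2013.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
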